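# Throughput and Availability When Diners Go Next Door

Claude

*Autonomous unpublished manuscript*

### Applications to static pricing of many goods

**Abstract.** Ganesh, Hartline, Sinha, and vonAllmen (2024) bound the tradeoff between the availability and the throughput of one resource facing independent up-to-unit demands. We ask what remains of this tradeoff when there are many resources and demand turned away from one moves to another. On average over equally popular resources, their ReLU bound holds under every overflow rule and becomes exactly tight. For individual resources, we prove a concentration inequality that does not depend on the size or degree of the network.

We then find the best tradeoff achievable by static prices, including its leading constant. Suppose there are arbitrarily many goods with supply $K$. Agents have fixed sizes, value at most $r\ge2$ goods without ties, and arrive in adversarial order. Each good may run out with probability at most $\delta$. If $K\to\infty$ and $\ln(r/\delta)=o(K)$, the worst-case fraction of welfare lost by the best prices is
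$$(1+o(1))\sqrt{2\ln\max(1/\delta,\,rK)/K}.$$
For $\delta\le1/2$, the same expression gives the optimal guarantee on each good's expected waste, when prices may be drawn at random and free goods are exempt. Thus the single-resource tradeoff survives for $\delta\le 1/(rK)$ and is asymptotically flat for larger $\delta$.

## 1 Introduction

We study the following *Soup District Problem*:

> A district has many soup kitchens, each producing $K$ units of soup. Independent diners each have an appetite of at most one unit and a list of kitchens. A diner who is turned away tries the next kitchen on the list. Nobody controls the order in which diners arrive. Which pairs of availability and throughput should an auditor expect, and which can a designer guarantee by posting prices?

Availability is the probability of not running out, and throughput is the expected share of the soup that is eaten. Ganesh, Hartline, Sinha, and vonAllmen (2024), henceforth GHSV, show that a lone kitchen cannot do badly on both. They use the fact that its demand is a sum of independent terms. In a district this fails, because demand at a kitchen depends on which other kitchens have run out, and when. Even if each kitchen rarely runs out, a kitchen that is the second choice of many others can be flooded in one arrival order and empty in another.

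### Results

We first treat the auditor's question. The strongest bound of GHSV comes from a ReLU function, and for one kitchen it falls short of their Poisson benchmark. Theorem 1 identifies the problem that this bound solves exactly: the average performance of equally popular kitchens under an arbitrary overflow rule.

Theorem 2 controls individual kitchens. Count a diner's appetite fully at the first choice, with weight $z$ at the second, with weight $z^2$ at the third, and so on. If the Chernoff bound computed from this discounted demand is at most $z/2$ at every kitchen, then every kitchen has availability at least $1-z$, whatever the arrival order.

Our main theorem answers the designer's question. Section 3.1 defines two worst-case quantities for markets with any number of goods, agents who value at most $r$ goods, and required availability $1-\delta$. *Loss* is the fraction of optimal welfare forgone. *Waste* is the largest, over goods, of the expected unsold fraction, where a free good counts as wasting nothing.

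**Theorem 3.** *Let $K\to\infty$, and let $r\ge2$ and $\delta\in(0,1]$ vary with $K$ so that $\ln(r/\delta)=o(K)$. In the model of Section 3.1,*
$$\mathrm{Loss}(K,r,\delta)=(1+o(1))\sqrt{\frac{2\ln\max(1/\delta,\,rK)}{K}}.$$
*If $\delta\le1/2$, the same formula holds for $\mathrm{Waste}(K,r,\delta)$.*

Taking $\delta=1$ gives a sharp prophet inequality for static prices that is independent of the number of goods. For one good, the optimal loss is $(1+o(1))\sqrt{\ln K/K}$ (see Related Work). Giving agents a second choice therefore multiplies the worst-case loss by $\sqrt2$ in the limit.

### Characterization of Throughput versus Availability

For one kitchen, the GHSV bound on waste is $\sqrt{2\ln(1/\delta)/K}$ to leading order. Theorem 3 gives the same curve with $\delta$ capped at $1/(rK)$.

Our prices suggest why the cap appears. The designer withdraws a random fraction $s\gg\delta$ of the goods in advance, and then prices the rest. Demand displaced by a withdrawal is present in every arrival order, so prices can account for it. Demand displaced by a stockout depends on the order, but it is now only about an $r\delta/s$ fraction of the total. Keeping both $s$ and $r\delta/s$ near $1/\sqrt K$ requires $\delta\approx1/(rK)$. The main difficulty in the proof is that the prices depend on which goods were withdrawn.

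### Applications

The model describes passengers who take another flight when one is full, jobs that fail over to another data center, and transactions that fall back to another chain. In such systems the number of resources may be huge, while each user considers only a few. Section 4 returns to the last example.

### Related Work

For a single good, Hajiaghayi, Kleinberg, and Sandholm (2007) show that a static price loses $O(\sqrt{\log K/K})$. Chawla, Devanur, and Lykouris (2023) bound the loss by the common value of $\mathbb P(Y\ge K)$ and $1-\mathbb E[\min(Y,K)]/K$, for the Poisson variable $Y$ that equalizes them. Jiang, Ma, and Zhang (2023) show that this is tight. Standard Poisson estimates put this value at $(1+o(1))\sqrt{\ln K/K}$.

The closest precedent for Theorem 2 is Chawla, Devanur, Holroyd, Karlin, Martin, and Sivan (2017). They use tree witnesses to show that overloads do not cascade when supply is large relative to the logarithm of the in-degree of the forwarding graph. They also point out the danger of high in-degree. In our setting, in-degree is unbounded even for lists of length two. Our discounted demand resembles the reduced load in the Erlang fixed-point approximation (Kelly, 1991), but it yields a rigorous bound in every finite network.

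With $m$ goods and unit-demand agents, static prices obtain half of the optimal welfare (Feldman, Gravin, and Lucier, 2015). A union bound gives loss $O(\sqrt{\log(mK)/K})$. Chawla, Dang, Huang, and Wang (2025) show that two goods are strictly harder than one, and they remove the dependence on $m$ using dynamic prices.

Huang (2026) shows that, with unrestricted unit-demand valuations, static prices cannot beat one half for any fixed supply. His layered instance uses buyers whose demand for a main item depends on the availability of backups. Our lower bound rests on the same mechanism. What is new here is the dependence on $r$ and $\delta$, the sharp constant, and the matching prices.

The ReLU expression in Theorem 1 is known as the buffered probability of exceedance (Mafusalov and Uryasev, 2018). Lemma 1 is the usual lattice argument for substitutes (cf. Gul and Stacchetti, 1999). The exchange of summation in Lemma 3 follows the sampling lemma of Gärtner and Welzl (2001).

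## 2 The Soup District Problem

### 2.1 Model

There are $m$ kitchens, each with integer supply $K$, and finitely many diners. The type of diner $i$ consists of a size $D_i\in[0,1]$ and an ordered list of distinct kitchens. Types are independent across diners and need not be identically distributed. On arrival, diner $i$ takes $D_i$ units from the first listed kitchen that has that much left, if there is one.

A kitchen *runs out* if less than one unit remains. Its availability $\alpha_j$ is the probability that it runs out in no arrival order. Its throughput $\tau_j$ is the expectation of the least amount it serves over all orders, divided by $K$.

Let $N_j$ be the total size of the diners whose first choice is $j$. Let $\ell_{ij}$ be the number of kitchens before $j$ on the list of diner $i$. The *discounted demand* at $j$ is
$$G_j(z)=\sum_i\mathbb E\big[D_i\,z^{\ell_{ij}}\,;\ i\text{ lists }j\big],$$
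so $G_j(0)=\mathbb E[N_j]$.

For $0<\mu<x$, write
$$C(x,\mu)=e^{x-\mu}(\mu/x)^x\le e^{-(x-\mu)^2/(2x)}.$$
Suppose $N$ is a nonnegative constant plus a sum of independent $[0,1]$-valued variables, and $\mathbb E[N]\le t\mu$. The Chernoff bound states that $\mathbb P(N\ge tx)\le C(x,\mu)^t$.

### 2.2 Limits of Throughput and Availability

The first theorem allows overflow to move in more general ways. An *overflow rule* is any rule producing amounts served $Z_j$ with
$$\min(N_j,K)\le Z_j\le K\qquad\text{and}\qquad\sum_jZ_j\le\sum_jN_j.$$
This covers unit-size diners who follow their lists in any order. It also covers fractional diners who eat what is left and take their remaining appetite elsewhere. Put
$$\bar\alpha=\frac1m\sum_j\mathbb P(Z_j<K),\qquad\bar\tau=\frac1{mK}\sum_j\mathbb E[Z_j].$$
The optimal ReLU bound of GHSV is
$$B(\tau)=\inf_{0\le\beta<K}\frac{\mathbb E[(Y-\beta)_+]}{K-\beta},\qquad Y\sim\mathrm{Poisson}(K\tau).$$

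**Theorem 1.** *If $\mathbb E[N_j]$ is the same for all $j$, every overflow rule satisfies $1-\bar\alpha\le B(\bar\tau)$. For every $\tau\in(0,1)$, there is a sequence of such districts and overflow rules with $\bar\tau\to\tau$ and $1-\bar\alpha\to B(\tau)$.*

The extremal rule sends overflow to the fullest open kitchen, so it is not given by fixed lists. All later results concern the list model of Section 2.1.

**Theorem 2.** *Let $0<\mu<K-2$ and $2C(K-2,\mu)\le z\le1$. Suppose $G_j(z)\le\mu$ for every kitchen $j$.*

*(a) For every nonempty set $X$ of kitchens, the probability that some order makes all of $X$ run out is at most $2(z/2)^{|X|}$. In particular, $\alpha_j\ge1-z$.*

*(b) For every $i$ and $j$, there is an event of probability at least $1-z$, independent of the type of $i$, on which $i$ finds a full unit at $j$ in every order. In particular, $\tau_j\ge(1-z)G_j(0)/K$.*

### 2.3 Analysis of Throughput and Availability

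*Proof of Theorem 1.* For $0\le\beta<K$,
$$Z_j\ge\min(N_j,\beta)+(K-\beta)\,\mathbf 1(Z_j=K).\tag{1}$$
Replacing a sum of independent $[0,1]$-valued variables by a Poisson variable of the same mean can only raise the expectation of a convex function (GHSV, Theorem 1). Also, $\mathbb E[N_j]\ge K\bar\tau$. Hence $\mathbb E[\min(N_j,\beta)]\ge\mathbb E[\min(Y,\beta)]$ for $Y\sim\mathrm{Poisson}(K\bar\tau)$. Averaging (1) gives
$$(K-\beta)(1-\bar\alpha)\le K\bar\tau-\mathbb E[\min(Y,\beta)]=\mathbb E[(Y-\beta)_+].$$

For tightness, let the $N_j$ be independent $\mathrm{Binomial}(m,K\tau/m)$ variables, and let $m\to\infty$. Sort the kitchens by decreasing $N_j$, and use the total excess demand to fill them in that order. With probability tending to one, $\sum_jN_j<mK$, and then no demand is lost. Thus $\bar\tau\to\tau$.

On this event, let $\beta$ be the value of $N_j$ at the first kitchen left unfilled. Then (1) is an equality at every other kitchen. Summing over $j$ shows that the fraction of filled kitchens is at least
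$$\min_{\beta\in\{0,\dots,K-1\}}\frac{\sum_j(N_j-\beta)_+-K}{m(K-\beta)}.$$
This converges in probability to a number that is at least $B(\tau)$. The first part and the upper semicontinuity of $B$ give the reverse inequality. ∎

To prove Theorem 2, we trace a stockout backwards until we reach a set of kitchens whose first-choice demand is unusually large.

*Proof of Theorem 2.* Put $\zeta=z/2$ and $\sigma_j=G_j(z)-G_j(0)$. Write $\sigma(X)$ and $N(X)$ for sums over $j\in X$. Call $X$ *crowded* if
$$N(X)+\sigma(X)\ge(K-1)|X|.$$
Say that diner $i$ *enters* $X$ if the list of $i$ meets $X$ but starts outside it. In that case, let $L_i(X)$ be the set of kitchens listed before the first member of $X$. This set is nonempty and disjoint from $X$. Since $\zeta^\ell\le z^\ell/2$ for $\ell\ge1$,
$$\sum_i\mathbb E\big[D_i\,\zeta^{|L_i(X)|}\,;\ i\text{ enters }X\big]\le\sigma(X)/2.\tag{2}$$
If $\sigma(X)=0$, then almost surely no diner of positive size enters $X$. We discard these null events and read $0/0$ as $0$.

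By downward recursion on $|X|$, define
$$H(X)=\mathbf 1(X\text{ is crowded})+\sum_{i\text{ enters }X}\frac{D_i}{\sigma(X)}\,H\big(X\cup L_i(X)\big).$$
This depends on the types but not on the arrival order.

*A stockout forces $H\ge1$.* Fix an order, and let $R$ be the set of kitchens that run out. We show by downward induction that $H(X)\ge1$ for every nonempty $X\subseteq R$. This is clear if $X$ is crowded.

Otherwise, the kitchens in $X$ serve more than $(K-1)|X|>N(X)+\sigma(X)$ units. So the diners who enter $X$ and are served in $X$ have total size greater than $\sigma(X)$. Each such diner was turned away by every kitchen in $L_i(X)$, so $X\cup L_i(X)\subseteq R$. The inductive hypothesis gives $H(X)\ge1$.

*The mean of $H$ is small.* Unrolling the recursion gives
$$H(X)=\sum_{h\ge0}\ \sum_{i_1,\dots,i_h}\mathbf 1(X_h\text{ is crowded})\prod_{t=1}^h\frac{D_{i_t}\,\mathbf 1(i_t\text{ enters }X_{t-1})}{\sigma(X_{t-1})},$$
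where $X_0=X$ and $X_t=X_{t-1}\cup L_{i_t}(X_{t-1})$. The first choice of $i_t$ lies in $X_t$, so only sequences of distinct diners contribute.

Fix such a sequence and condition on the types of its diners. This determines $X_h$. These diners contribute at most $h\le|X_h|$ to $N(X_h)$. The contribution $N'$ of the other diners is a sum of independent $[0,1]$-valued variables, and
$$\mathbb E[N']+\sigma(X_h)\le\sum_{j\in X_h}G_j(z)\le\mu|X_h|.$$
Crowding requires $N'+\sigma(X_h)\ge(K-2)|X_h|$. By the Chernoff bound, its conditional probability is at most
$$\zeta^{|X_h|}=\zeta^{|X|}\prod_{t=1}^h\zeta^{|L_{i_t}(X_{t-1})|}.$$
Now sum over $i_h$ and average over its type, then do the same for $i_{h-1}$, and so on. By (2), each step contributes a factor of at most $1/2$. Hence $\mathbb E[H(X)]\le\zeta^{|X|}\sum_{h\ge0}2^{-h}$, and Markov's inequality proves (a).

For (b), take the event that no order of the diners other than $i$ makes $j$ run out. It is independent of the type of $i$. Its probability is at least $\alpha_j$, because $i$ can be appended to any such order. On this event, no sequence of predecessors of $i$ leaves less than one unit at $j$. Summing over the diners whose first choice is $j$ gives the bound on $\tau_j$. ∎

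## 3 Multi-Unit Posted-Price Mechanisms

### 3.1 Model

There are $m$ goods, each with supply $K$. Agent $i$ has a size $D_i\in[0,1]$ and per-unit values $v_{ij}\ge0$, of which at most $r$ are positive. The agent obtains value $D_iv_{ij}$ from receiving $D_i$ units of a single good $j$, and does not split or reduce the purchase. Ordinary unit-demand agents are the case $D_i=1$.

Types are independent and have finite means. We assume *no ties*: for each fixed vector of finite prices $p$, the numbers $v_{ij}-p_j$ with $v_{ij}>0$ are almost surely distinct and nonzero.

At prices $p\in[0,\infty]^m$, agent $i$ lists the goods with $v_{ij}>p_j$ in decreasing order of $v_{ij}-p_j$. This defines a district. As in GHSV, an adversary chooses the order after seeing the prices and types. Let $\mathrm{APX}$ be the resulting expected welfare, and let $\mathrm{OPT}$ be the expected welfare of the best offline assignment.

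The *waste* of good $j$ is $1-\tau_j$ if $p_j>0$. It is $0$ if $p_j=0$, since the price cannot be lowered further. A withdrawn good has $p_j=\infty$ and waste $1$.

The designer may draw the price vector at random, once, before any agent arrives. Every realized vector must satisfy $\alpha_j\ge1-\delta$ for all $j$. Define
$$\mathrm{Loss}(K,r,\delta)=\sup\inf\Big(1-\frac{\mathbb E[\mathrm{APX}]}{\mathrm{OPT}}\Big),\qquad\mathrm{Waste}(K,r,\delta)=\sup\inf\max_j\mathbb E[\text{waste of }j].$$
The suprema range over instances with any numbers of goods and agents. The infima range over admissible distributions of prices. For Loss, a single price vector suffices by averaging.

### 3.2 Results

The upper bounds in Theorem 3 follow from a statement that holds for all parameters.

**Proposition 4.** *Let $K,r\ge1$, $\delta\in(0,1]$, and $z=\min(\delta,1/(rK))$. Every instance has a distribution of prices under which every good always has availability at least $1-z$, and both the expected welfare loss and each good's expected waste are at most*
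$$\sqrt{\frac{2\ln(2/z)}K}+\frac4{\sqrt K}.$$

The guarantee on waste needs randomization, however large the supply.

**Proposition 5.** *For every $K\ge3$, there is an instance with $r=2$ in which every price vector giving all goods availability at least $1/2$ leaves some good with waste at least $1-2/K$.*

### 3.3 Analysis of the Upper Bound

Put
$$\mu=K-2-\sqrt{2K\ln(2/z)},\qquad c=(1-z)\mu,\qquad s=K^{-1/2}.$$
If $K\le16$ or $\mu\le0$, the bound in Proposition 4 is at least one, and withdrawing every good meets it. Assume otherwise. Then $2C(K-2,\mu)\le z$.

We set prices in a *rehearsal market*, where each agent overlooks each good independently with probability $z$. A *point* consists of an agent, a type, and a set of overlooked goods. Let $\nu$ be the finite measure on points obtained by weighting each agent's distribution by $D_i$ and summing over agents.

Given an offered set $O$ and finite prices $p$, a point chooses the offered good with the largest positive $v_{ij}-p_j$ among those it does not overlook. If there is none, it chooses the outside option $0$. Let $S_j(O,p)$ be the set of points choosing $j$. Its mass is
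$$x_j(O,p)=\nu(S_j(O,p))=(1-z)\,G_j(z).$$
This is continuous in $p$ because there are no ties. It is nondecreasing in the other prices, and it tends to $0$ as $p_j\to\infty$, uniformly in the other prices.

**Lemma 1.** *For positive targets $(y_j)_{j\in O}$, there is a least $p\ge0$ with $x_j(O,p)\le y_j$ for all $j\in O$. It satisfies $x_j(O,p)=y_j$ whenever $p_j>0$. Let $p^O$ denote this vector when all targets equal $c$. Then $p_j^{O\cup\{a\}}\le p_j^O$ for $j\in O$.*

*Proof.* The feasible set is nonempty, closed, and bounded below. It is closed under coordinatewise minima, since lowering the other prices cannot raise $x_j$. So it has a least element. If $p_j>0$ and $x_j<y_j$ there, then $p_j$ could be lowered slightly, a contradiction. Finally, $p^O$ together with a high enough price for $a$ is feasible for $O\cup\{a\}$. ∎

Adding a good $a$ can change every price, and different goods change the prices differently. The next lemma shows that one set of small mass covers the resulting demand for $j$, for all choices of $a$ at once.

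**Lemma 2.** *For every $O$ and $j\in O$, there is a set of points $T_j(O)$ with $\nu(T_j(O))\le2c$ such that, up to null sets,*
$$S_j\big(O,p^{O\cup\{a\}}\big)\subseteq T_j(O)\qquad\text{for every }a\notin O.$$

*Proof.* Let $q$ be the least price vector for $O$ with target $2c$ at $j$ and target $c$ elsewhere. Set $T_j(O)=S_j(O,q)$.

Fix $a\notin O$, and let $p$ be the restriction of $p^{O\cup\{a\}}$ to $O$. Removing $a$ at these prices redistributes mass at most $c$. Therefore
$$x_k(O,p)\ge c\ \text{ if }p_k>0,\qquad\qquad\sum_{k\in I}x_k(O,p)\le c|I|+c\ \text{ for all }I\subseteq O.\tag{3}$$

Put $\psi_k=p_k-q_k$ for $k\in O$, and put $\psi_0=0$. When prices move from $p$ to $q$, almost every point that changes its choice moves to an option with strictly larger $\psi$. Let
$$A=\{k\in O\cup\{0\}:\psi_k>\psi_j\}.$$
Almost no point leaves $A$, and almost every point that leaves $j$ enters $A$. It therefore suffices to show that the mass choosing options in $A$ does not increase.

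Suppose $0\notin A$, so $\psi_j\ge0$. Every $k\in A$ has $p_k>0$ and $k\ne j$. By (3), $x_k(O,q)\le c\le x_k(O,p)$, as required.

Suppose instead that $0\in A$, so $\psi_j<0$. The set $I=O\setminus A$ contains $j$, and $q_k>0$ for every $k\in I$. The mass choosing $I$ at $q$ is therefore exactly $c|I|+c$. By (3), this is at least the mass choosing $I$ at $p$. Total mass is conserved, so the mass choosing $A$ does not increase. ∎

The mechanism withdraws each good independently with probability $s$. It posts $p^O$ on the remaining set $O$.

Let $e_j(O)$ be the mass of the points in $S_j(O,p^O)$ that overlook some offered good of positive value to them. Every other point of $S_j(O,p^O)$ has $j$ as its true first choice. Hence, at the posted prices,
$$G_j(0)\ge c-e_j(O)\qquad\text{whenever }p_j^O>0.\tag{4}$$

**Lemma 3.** *Let $f\ge0$ be a function on the sets containing $j$ that is nonincreasing under inclusion. With $\eta=2rz/s$,*
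$$\mathbb E\big[f(O)\,e_j(O)\,;\ j\in O\big]\le\eta\,c\;\mathbb E\big[f(O)\,;\ j\in O\big].$$

*Proof.* Let $V_a$ be the set of points with positive value for $a$. A point that overlooks $a$ chooses as if $a$ were not offered. Whether it overlooks $a$ is independent of its other coordinates. With Lemma 2, this gives
$$e_j(O)\le z\sum_{a\in O\setminus\{j\}}\nu\big(V_a\cap S_j(O\setminus\{a\},p^O)\big)\le z\sum_{a\in O\setminus\{j\}}\nu\big(V_a\cap T_j(O\setminus\{a\})\big).$$
Substitute $O'=O\setminus\{a\}$. Since $\mathbb P(O)\le\mathbb P(O')/s$ and $f(O)\le f(O')$, the left side of the lemma is at most
$$\frac zs\sum_{O'\ni j}\mathbb P(O')f(O')\sum_{a\notin O'}\nu\big(V_a\cap T_j(O')\big).$$
Each point lies in at most $r$ of the sets $V_a$. So the inner sum is at most $2cr$. ∎

*Proof of Proposition 4.* For every $O$, the posted prices satisfy $G_j(z)\le\mu$ for all $j$. Theorem 2(a) gives the availability guarantee. Note that $\eta\le2/\sqrt K$, and set
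$$\Delta=\Big(1-\frac\mu K\Big)+2z+s+\eta\le\sqrt{\frac{2\ln(2/z)}K}+\frac4{\sqrt K}.$$

By Theorem 2(b) and (4), an offered good has waste at most $1-(1-z)c/K+e_j(O)/K$. A good is withdrawn with probability $s$. Lemma 3 with $f=1$ therefore bounds its expected waste by $\Delta$.

For welfare, let
$$U(O)=\sum_i\mathbb E\Big[D_i\max_{j\in O}(v_{ij}-p_j^O)_+\Big],\qquad\Pi(O)=\sum_{j\in O}p_j^O.$$
Giving every agent their first choice would yield expected welfare $U(O)+\sum_{j\in O}p_j^OG_j(0)$. By Theorem 2(b), the mechanism obtains at least a $1-z$ fraction of this. Now apply (4), and apply Lemma 3 with $f(O)=p_j^O$, which is nonincreasing by Lemma 1. We get
$$\mathbb E[\mathrm{APX}]\ge(1-z)\,\mathbb E\big[U(O)+(1-\eta)\,c\,\Pi(O)\big].$$

Let $\mathrm{OPT}_j$ be the expected value obtained from good $j$ in the optimal assignment. Splitting each value into utility and payment shows that $\sum_{j\in O}\mathrm{OPT}_j\le U(O)+K\,\Pi(O)$. The left side has expectation $(1-s)\mathrm{OPT}$. Hence
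$$\mathbb E[\mathrm{APX}]\ge(1-z)(1-\eta)\frac cK(1-s)\,\mathrm{OPT}\ge(1-\Delta)\,\mathrm{OPT}.\qquad∎$$

### 3.4 Analysis of the Lower Bound

The instance has parameters $\gamma\in(0,1]$, $\rho,\xi\in(0,1/2]$, $\lambda\in(0,K)$, and $0<\pi<\mathbb P(\mathrm{Poisson}(\lambda)\ge K)$. Choose $n$, and then $M$, so large that
$$n\rho^{r-1}\ge11K,\qquad\mathbb P(\mathrm{Binomial}(n,\lambda/n)\ge K)\ge\pi,\qquad M\ge\max\Big(\frac{n(nr)^2}\xi,\frac{40}{\gamma\pi}\Big).$$
Put $Q=\gamma M$. There are $M$ *cheap* goods and one *dear* good. All agents have size one, and all draws below are independent.

- Each cheap good has $n$ *locals*. They value only that good, uniformly on $[1,1+\xi]$.
- There are $n$ *roamers*. Each values the dear good uniformly on $[Q,Q+1]$ and has $r-1$ slots. A slot is blank with probability $\rho$. Otherwise it names a uniformly random cheap good and a value uniform on $[4,5]$. A good named in several slots gets the largest of these values.
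- There is one *rare* agent. With probability $\xi$, this agent values the dear good uniformly on $[0,2KQ/\xi]$, and otherwise values nothing.

Fix a price vector. Let $\lambda_a$ be the expected number of locals who list the cheap good $a$. Call $a$ *busy* if $\lambda_a\ge\lambda$, and *dead* if $p_a\ge2$. Dead goods have $\lambda_a=0$. Goods that are not busy have positive prices. If the locals arrive first, the busy goods sell out to them independently, each with probability at least $\pi$.

Let $p_*$ be the price of the dear good, and let $\lambda_*$ be the expected number of roamers who list it first. In both orders below, the rare agent arrives last.

**Lemma 4.** *(a) If $\lambda_*\le K$, then $p_*>0$, and when the roamers arrive first they buy at most $\lambda_*+\xi$ units of the dear good in expectation.*

*(b) Suppose at least $\gamma M$ cheap goods are busy, at most $\rho M$ are dead, and*
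$$\lambda_*\Big(1+\frac{(r-1)\gamma\pi}{8\rho}\Big)\ge K+10\sqrt K.\tag{5}$$
*When the locals arrive first, the roamers buy all of the dear good with probability at least $3/4$.*

*Proof.* If $p_*<Q$, every roamer with only blank slots lists the dear good first, so $\lambda_*\ge11K$. This gives the first claim in (a). With probability at least $1-(nr)^2/M$, no two slots in the instance name the same good. In that case a roamer who arrives before the locals buys the dear good only as a first choice. Since $n(nr)^2/M\le\xi$, part (a) follows.

For (b), Chebyshev's inequality shows that a binomial variable with mean at least $K+10\sqrt K$ is at least $K$ with probability at least $0.89$. This settles the case $p_*<Q$, so assume $p_*\ge Q$. A roamer's utility for the dear good is then at most $1$. Any named cheap good that is not dead gives utility more than $2$.

Let $F$ be the set of busy goods sold out by the locals. By Chebyshev's inequality, $|F|\ge\gamma\pi M/2$ with probability at least $0.9$. Condition on such an $F$.

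Fix a roamer's value for the dear good, and suppose it exceeds $p_*$. Call a slot *harmless* if it is blank or offers less utility than the dear good. A slot is harmless with some probability $x\in[\rho,2\rho]$, and the dear good is listed first with probability $x^{r-1}$. A slot naming a good in $F$ is never harmless. So a slot is harmless or names a good in $F$ with probability
$$x+(1-\rho)\frac{|F|}M\ge x\Big(1+\frac{\gamma\pi}{8\rho}\Big).$$
If all of the roamer's slots are of these two kinds, the roamer buys the dear good if any remains. Given $F$, the number of such roamers is binomial. By Bernoulli's inequality, its mean is at least the left side of (5). The dear good therefore sells out with probability at least $0.9\cdot0.89>3/4$. ∎

*Proof of Proposition 5.* Take $r=2$, $\gamma=\lambda=1$, $\xi=1/2$, any admissible $\pi$, and $\rho=\pi/(88K)$. A cheap good that is not busy sells at most $1+n/M\le2$ units in expectation, and has the required waste. So suppose all cheap goods are busy. If $\lambda_*>1$, then (5) holds and the dear good has availability at most $1/4$. Hence $\lambda_*\le1$. By Lemma 4(a), the dear good has a positive price and throughput at most $(1+2\xi)/K=2/K$. ∎

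*Proof of Theorem 3.* Put $\Lambda=\ln\max(1/\delta,rK)$ and $\varepsilon=\sqrt{2\Lambda/K}$. Then $\Lambda\to\infty$, $\varepsilon\to0$, and $\varepsilon\sqrt K\to\infty$. Proposition 4 gives both upper bounds.

For the lower bounds, fix $\gamma\in(0,1/10)$, take $K$ large, and set
$$\lambda=K\big(1-(1-\gamma)\varepsilon\big),\qquad\pi=e^{-(1-\gamma)\Lambda},\qquad\rho=\varepsilon,\qquad\xi=\gamma\varepsilon.$$
To check that $\pi$ is admissible, let $K'=K+\lfloor\sqrt K\rfloor$ and $Y\sim\mathrm{Poisson}(\lambda)$. The mass function of $Y$ decreases beyond $\lambda$, so Stirling's formula gives
$$\mathbb P(Y\ge K)\ge\sqrt K\,\mathbb P(Y=K')\ge\tfrac14C(K',\lambda)=e^{-(1+o(1))(1-\gamma)^2\Lambda}>\pi.$$

Every admissible price vector falls into one of three cases.

*Case 1: fewer than $\gamma M$ cheap goods are busy, or more than $\varepsilon M$ are dead.* In either event,
$$\sum_{a\text{ not busy}}(K-\lambda_a)\ge(1-2\gamma)\,\varepsilon MK.\tag{6}$$
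If $\delta\le1/(rK)$, then $\pi>\delta$. No good can then be busy, so this case always applies. In the other two cases we may therefore assume $\Lambda=\ln(rK)$.

*Case 2: Case 1 fails and $\lambda_*\le K(1-\varepsilon/\gamma)$.* Here Lemma 4(a) applies.

*Case 3: Case 1 fails and $\lambda_*>K(1-\varepsilon/\gamma)$.* Since $r\ge2$ and $\Lambda\to\infty$,
$$(r-1)\pi\ge\frac{e^{\gamma\Lambda}}{2K}\ge\frac{48\Lambda}{\gamma^2K}=\frac{24\varepsilon^2}{\gamma^2}.$$
The left side of (5) is therefore at least $K(1-\varepsilon/\gamma)(1+3\varepsilon/\gamma)\ge K+10\sqrt K$. So Lemma 4(b) applies.

*Waste.* If $\delta\le1/2$, Case 3 violates the availability constraint. In Case 2, the dear good has waste at least $\varepsilon/\gamma-2\xi\ge\varepsilon/(2\gamma)$. In Case 1, the roamers buy at most $n\le\xi M$ cheap units, so by (6) the cheap goods have average waste at least $(1-3\gamma)\varepsilon$.

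If Case 2 has probability at least $2\gamma$, the dear good has expected waste at least $\varepsilon$. Otherwise, some cheap good has expected waste at least $(1-2\gamma)(1-3\gamma)\varepsilon$.

*Loss.* Let $W=MK+2KQ=(1+2\gamma)MK$. Filling every good, and replacing one roamer by the rare agent when that agent has positive value, shows that $\mathrm{OPT}\ge W-\xi MK$.

Up to an error of at most $\xi MK+5n\le2\xi MK$, the expected welfare of any assignment is the sum of three terms:

1. the expected number of locals served, which is at most $MK$;
2. $Q$ times the expected number of roamers given the dear good, which is at most $KQ$;
3. the expected value obtained by the rare agent, which is at most $KQ$.

In particular, $\mathrm{OPT}\le(1+4\gamma)MK$.

In Case 1, the first term falls short of its bound by at least $(1-2\gamma)\varepsilon MK$, by (6). In Case 2, with roamers first, the second falls short by at least $Q(K\varepsilon/\gamma-\xi)\ge(1-\gamma)\varepsilon MK$. In Case 3, with locals first, the stockout is independent of the rare agent's type. So the third falls short by at least $3KQ/4\ge\varepsilon MK$.

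In every case $\mathrm{OPT}-\mathrm{APX}\ge(1-5\gamma)\varepsilon MK$, so the loss is at least $(1-9\gamma)\varepsilon$. Since $\gamma$ was arbitrary, both lower bounds follow. ∎

The lower bound uses only unit sizes and two arrival orders, and the choice of order depends only on the prices. Theorem 3 therefore also holds for ordinary unit-demand agents, and against an adversary who does not see the types.

## 4 Transaction fee mechanism design

GHSV model an Ethereum block as a kitchen with effective supply about $40$. Suppose instead that there are many chains with fixed base fees and $K=40$, and that a transaction that does not fit on one chain tries a fallback.

Since $2C(38,20)<0.0034$, Theorem 2 applies with $\mu=20$ and $z=0.0034$. Suppose each chain expects $18$ units of first-choice traffic, and at most $500$ units of traffic that lists it as a fallback. Its discounted demand is then at most $19.7$. Every chain has availability at least $99.66\%$ and throughput above $44\%$. This holds for any number of chains, any fallback pattern within these limits, and any ordering of the transactions.

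## 5 Conclusions and future work

The GHSV tradeoff extends to resources that pass demand to one another. Their ReLU bound is the exact limit on average over equally popular resources under arbitrary overflow. In the regime of Theorem 3, a designer posting static prices recovers the single-resource curve to leading order when unavailability is below $1/(rK)$. Accepting more unavailability brings no leading-order gain in the worst case.

Three questions remain. First, Theorem 3 does not determine the limiting loss when $\ln r$ is proportional to $K$. Second, our lower bound relies on the designer not knowing the arrival order, and the cap at $1/(rK)$ may disappear when the order is known or random. Third, Theorem 2 uses the fact that a diner has the same size at every kitchen. Allowing appetite to change along the list would require a different argument.

## References

- S. Chawla, T. Dang, Z. Huang, and Y. Wang. Multi-unit combinatorial prophet inequalities. arXiv:2505.16054, 2025.
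- S. Chawla, N. Devanur, A. Holroyd, A. Karlin, J. Martin, and B. Sivan. Stability of service under time-of-use pricing. *STOC*, 2017. arXiv:1704.02364.
- S. Chawla, N. Devanur, and T. Lykouris. Static pricing for multi-unit prophet inequalities. *Operations Research*, 2023. arXiv:2007.07990.
- M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. *SODA*, 2015.
- A. Ganesh, J. Hartline, A. R. Sinha, and M. vonAllmen. Fundamental limits of throughput and availability: Applications to prophet inequalities & transaction fee mechanism design. arXiv:2402.19292, 2024.
- B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.
- F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 1999.
- M. Hajiaghayi, R. Kleinberg, and T. Sandholm. Automated online mechanism design and prophet inequalities. *AAAI*, 2007.
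- Z. Huang. How many prices suffice? Pricing in multi-unit combinatorial prophet inequalities. arXiv:2611.35365, 2026.
- J. Jiang, W. Ma, and J. Zhang. Tightness without counterexamples: A new approach and new results for prophet inequalities. *EC*, 2023.
- F. Kelly. Loss networks. *Annals of Applied Probability*, 1991.
- A. Mafusalov and S. Uryasev. Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization*, 2018.
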